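# Invariant Meshes: A Character Table Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Euclidean space contains a mesh whose covering radius is at most its minimum distance, and many learning algorithms begin by choosing one. If the problem is invariant under a finite group $G$ of isometries, one would like $G$ to permute the mesh. We ask what this requirement costs, and show that the answer can be read from the character table. The best ratio of covering radius to minimum distance lies between $\sqrt{\nu}/7$ and $(8\nu)^C$, where $\nu$ is the value of a linear program in the character ratios of $G$ and $C$ is an absolute constant. Neither bound involves the dimension or the order of the group. The lower bound is tight for abelian groups and for primitive or solvable permutation groups, but not for all groups. The main step determines, up to a fixed power, the best minimum distance of a group code for every finite orthogonal group.

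***Keywords—*** Discretization, Symmetry, Group Codes, Lipschitz Bandits.

## 1 Introduction

Uniform discretization is the simplest way to turn a continuous decision problem into a finite one [11]. The learner chooses a $\delta$-net, a set whose points are $\delta$ apart and come within $\delta$ of every arm. Such a set exists in every dimension, because any maximal packing is a covering.

Many decision problems also have symmetries. Identical machines can be exchanged, a periodic signal can be shifted, and the vertices of a network can be relabelled. Tran and Tran-Thanh [20] studied Lipschitz bandits whose reward is invariant under a finite group $G$ of isometries. In their Section 3.1 they remark that reducing a net $V$ to $|V|/|G|$ arms would be immediate if the group mapped mesh points exactly to mesh points. An arbitrary net lacks this property, so they analyse a graph of approximate coincidences instead. They do not ask whether the special mesh exists.

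The usual existence proof fails for it. Points must now be added one orbit at a time, and an orbit may collide with itself. For rotations of the plane of order $m$, every nonzero point within about $m\delta/(2\pi)$ of the origin is unusable. For coordinate permutations, any two coordinates of a mesh point must be equal or at least $\delta/\sqrt2$ apart. In general there are $|G|-1$ nonconvex constraints, and $|G|$ can be superexponential in the dimension.

We therefore ask: *which finite groups admit good invariant meshes, and how good is the best one?*

### 1.1 Our Contributions

Let $\gamma(G)$ be the least ratio of covering radius to minimum distance among $G$-invariant meshes. Let $\nu(G)$ be the value of the linear program in Definition 2. For an irreducible group with character $\chi$, it equals $\max_{g\ne e}\,(2-2\chi(g)/\chi(e))^{-1}$.

1. For every nontrivial finite $G\le O(d)$ we prove (Theorems 5 and 8)
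$$\sqrt{\nu(G)}/7\ \le\ \gamma(G)\ \le\ (8\nu(G))^{C}.$$
So a family of groups has invariant meshes of bounded ratio if and only if $\nu$ is bounded on it. The group acts freely on the mesh we construct.
2. We show that $\gamma(G)\asymp\sqrt{\nu(G)}$ for abelian groups, primitive permutation groups and solvable permutation groups (Theorem 6).
3. We construct groups with $\gamma\ge\nu^{3/4-o(1)}$, so this formula does not hold in general (Theorem 9).
4. For invariant Lipschitz bandits on the ball, we obtain the regret gain of [20] with an absolute constant, from a horizon controlled by $\nu(G)$ and $d$ (Corollary 7).

The main work is in the upper bound, and one case of it is easy to state. *If $\operatorname{tr}g\le(1-\eta)d$ for all $g\neq e$, then at least half of all unit vectors $x$ satisfy $|gx-x|\ge(\eta/4)^C$ for all $g\ne e$ simultaneously.*

### 1.2 Related Works

Gains from invariance are often derived by showing that a covering number drops by a factor $|G|$. The analyses in [19, 5] impose separation hypotheses on the translates of a fundamental domain, while [20] works at scales $\delta\lesssim1/|G|$. A related packing problem arises in invariant Bayesian optimization [4]. Without a group, our ratio is half the classical packing-covering constant; see [1] for recent records.

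Choosing a unit vector whose orbit has the largest minimum distance is the initial vector problem for Slepian's group codes [18]. It is a linear program for cyclic groups [3]. It has also been solved for full homogeneous components of the regular representation [7] and for reflection groups [14]. For arbitrary groups, the best comparison with a convex relaxation that we know comes from general semidefinite rounding [12], which loses a factor of order $|G|$ in the distance. Theorem 5 removes all dependence on $|G|$.

Green [9] and Gorodski, Lange, Lytchak and Mendes [8] proved dimension-free lower bounds on the diameter of a quotient of the sphere; see also [16]. These results separate two different orbits, whereas we must separate all the points of one orbit. We use Green's theorem on primitive groups, together with results on permutation groups from [10, 13, 17]. Through these results our upper bounds depend on the classification of finite simple groups. Two further ideas are borrowed. Taking commutators with a shortest element comes from the classical proofs of Jordan's theorem [6] and from Bochert's work on minimal degrees. Breaking permutations by colourings follows [15, 17].

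### 1.3 Outline

Section 2 sets up the problem and treats the simplest groups. Section 3 gives the construction and its guarantees, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2 Preliminary and Problem Setup

### 2.1 Preliminary

A finite group of isometries fixes a point, so we take $G$ to be a nontrivial finite subgroup of $O(d)$. We write $|x|$ for the Euclidean norm and $\|T\|$ for the Hilbert–Schmidt norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

**Displacement.** Put $\Delta_g=(g-I)^*(g-I)$. Then $|gx-x|^2=\langle\Delta_gx,x\rangle$ and $0\preceq\Delta_g\preceq4I$. Fix an orthogonal decomposition $\mathbb R^d=\bigoplus_jW_j$ into real irreducible subspaces, with dimensions $d_j$ and characters $\chi_j$. Let
$$\ell_j(g)=\frac{\operatorname{tr}(\Delta_g|_{W_j})}{d_j}=2-\frac{2\chi_j(g)}{d_j}.$$
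A symmetric operator on $W_j$ that commutes with $G$ is scalar. Hence, if $g$ is a random element whose law is invariant under conjugation,
$$\mathbb E\,\Delta_g=\bigoplus_j\mathbb E[\ell_j(g)]\,I_{W_j}.\tag{1}$$

**Dirichlet domain.** For $y\in\mathbb R^d$ let $D_y=\{x:\langle x,y\rangle\ge\langle gx,y\rangle\text{ for all }g\in G\}$. Every orbit meets $D_y$.

**Permutation groups.** These act on $\mathbb R^d$ by permuting coordinates. The *minimal degree* $\mu$ is the least number of coordinates moved by a nonidentity element. A *section* of a group is a quotient of a subgroup.

### 2.2 Problem formulation

**Definition 1 (Invariant mesh).** An invariant mesh of ratio $R$ is a $G$-invariant set $V\subset\mathbb R^d$ whose points are at distance at least $1$ from each other, and which comes within $R$ of every point of $\mathbb R^d$. Let $\gamma(G)$ be the infimum of such $R$. Let $\gamma_{\rm free}(G)$ be the infimum over meshes on which $G$ acts freely.

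Working in all of $\mathbb R^d$ only removes boundary effects. If $\delta R\le1$, the points of $\delta V$ in the unit ball form an invariant $\delta$-packing that covers the ball within $2\delta R$.

**Definition 2 (Character program).** Weights $w_j\ge0$ are *feasible* if
$$\ell(g):=\sum_jw_j\ell_j(g)\ge1\qquad\text{for all }g\ne e.$$
Write $\nu_w=\sum_jw_j$, and let $\nu(G)$ be the least value of $\nu_w$ over feasible weights.

The value $\nu(G)$ depends only on which characters occur. It is at least $1/4$, because $\ell_j\le4$. Given weights, let $\Sigma_w=\bigoplus_j(w_j/d_j)I_{W_j}$. Then $\operatorname{tr}\Sigma_w=\nu_w$ and $\ell(g)=\operatorname{tr}(\Sigma_w\Delta_g)$.

We also need
$$\phi(G)=\min\{|y|:\ |gy-y|\ge1\text{ for all }g\ne e\}.$$
Thus $1/\phi(G)$ is the best minimum distance of an orbit of size $|G|$ on the unit sphere.

### 2.3 A warm-up: abelian groups and permutations

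**Proposition 3.** *We have $\phi(G)\ge\sqrt{\nu(G)}$, with equality if $G$ is abelian. If $G$ is a transitive permutation group, then $d/(4\mu)\le\nu(G)\le d/(2\mu)$.*

*Proof.* Let $y$ have components $y_j\in W_j$. By (1), the average of $|gy-y|^2$ over a conjugacy class is $\sum_j|y_j|^2\ell_j(g)$. So a vector attaining $\phi(G)$ gives feasible weights $w_j=|y_j|^2$. For abelian $G$ the classes are single elements, and the argument reverses.

For a permutation group, the diagonal entries $s_a$ of $\Sigma_w$ are constant on orbits and sum to $\nu_w$. The operator $\Delta_g$ is at most four times the projection onto the coordinates that $g$ moves. Feasibility therefore gives
$$\sum_{a\text{ moved by }g}s_a\ge\tfrac14\qquad(g\neq e).\tag{2}$$
In the transitive case $s_a=\nu_w/d$, which proves the lower bound. For the upper bound take $\Sigma_w=I/(2\mu)$. ∎

For $G=\mathrm{Sym}(d)$ we get $\nu\asymp d$, and $\mathbb Z^d$ is an invariant mesh of ratio $\sqrt d/2$. On the other hand, $|gy-y|\ge 1$ holds for all $g\neq e$ exactly when the coordinates of $y$ differ pairwise by at least $1/\sqrt2$. Hence $\phi^2=d(d^2-1)/24$, and $\phi$ is of order $\nu^{3/2}$.

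## 3 The `OrbitMesh` construction and its analysis

### 3.1 From one orbit to a mesh

Translating the Dirichlet domain by its own centre pulls it away from all its images.

**Lemma 4.** *For $x,x'\in D_y$ and $g\in G$,*
$$|g(x+y)-(x'+y)|^2\ge|gx-x'|^2+|gy-y|^2.\tag{3}$$
*Consequently $\phi(G)\le\gamma_{\rm free}(G)\le\phi(G)+1$.*

*Proof.* The cross term is nonnegative, because
$$\langle gx-x',gy-y\rangle=\big(\langle x,y\rangle-\langle gx,y\rangle\big)+\big(\langle x',y\rangle-\langle g^{-1}x',y\rangle\big).$$
Suppose that $|gy-y|\ge1$ for all $g\ne e$, and let $N$ be a maximal $1$-separated subset of $D_y$. By (3), the points $g(x+y)$ with $g\in G$ and $x\in N$ are pairwise at distance at least $1$. They come within $|y|+1$ of every point of $D_y$, and hence of every point of $\mathbb R^d$. Conversely, every point of a free mesh is at distance at least $\phi(G)$ from the origin. ∎

### 3.2 Choosing the orbit

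> **Construction 1:** `OrbitMesh`
> 1. Find optimal weights $w$ in Definition 2.
> 2. Draw a Gaussian vector $Z\sim N(0,\Sigma_w)$ and set $y=Z/\min_{g\ne e}|gZ-Z|$.
> 3. Take a maximal $1$-separated subset $N$ of $D_y$.
> 4. Return $V=G\cdot(N+y)$.

**Theorem 5.** *Let $w$ be feasible and $Z\sim N(0,\Sigma_w)$. With probability at least $1/2$,*
$$|gZ-Z|\ge(8\nu_w)^{-C}|Z|\qquad\text{for all }g\ne e.$$
*In particular, $\phi(G)$, $\gamma_{\rm free}(G)$ and $\gamma(G)$ are all at most $(8\nu(G))^C$.*

The case quoted in Section 1.1 is $\Sigma_w=I/(2\eta d)$.

The proof is in Appendix B, and its plan is as follows. An element that substantially moves $r$ directions nearly fixes $Z$ with probability exponentially small in $r$. A union bound succeeds if there are at most $(8\nu_w)^{Cr}$ such elements. To count them, we reveal a random one through its cosets along a chain of subgroups. The chain is built so that each coset has a default value, which is usually correct. The classification is needed only to bound the indices in the chain.

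For several large classes of groups we obtain the exponent $1/2$, which is optimal by Theorem 8.

**Theorem 6.**

1. *If $G$ is abelian, then $\gamma_{\rm free}(G)\le\sqrt{\nu(G)}+1$.*
2. *If $G$ is a permutation group with no section isomorphic to $\mathrm{Alt}(k)$, where $k\ge5$, then $\gamma_{\rm free}(G)\le C_k\sqrt{\nu(G)}$. Here $C_k$ depends only on $k$.*
3. *If $G$ is a primitive permutation group, then $\gamma(G)\asymp\sqrt{d/\mu}$. The same holds for $\gamma_{\rm free}(G)$ unless $G\supseteq\mathrm{Alt}(d)$.*

The proof is in Appendix C. Together with Section 2.3 and Theorem 8, it gives the following orders of magnitude.

| Symmetry | $\nu$ | $\gamma$ | $\gamma_{\rm free}$ |
|---|---|---|---|
| Cyclic shifts of $d$ coordinates | $1$ | $1$ | $1$ |
| Plane rotations of order $m$ | $m^2$ | $m$ | $m$ |
| Relabelling $k$ vertices, acting on $d=\binom k2$ edge weights | $d^{1/2}$ | $d^{1/4}$ | $d^{1/4}$ |
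| All permutations of $d$ coordinates | $d$ | $d^{1/2}$ | $d^{3/2}$ |

### 3.3 A consequence for invariant Lipschitz bandits

Let the set of arms be the unit ball. Rewards lie in $[0,1]$, and their mean is $1$-Lipschitz and invariant under a known group $G$.

**Corollary 7.** *If the horizon satisfies $n\ge(10\phi(G))^{d+2}/|G|$, some strategy has expected regret at most*
$$C\,|G|^{-\frac1{d+2}}\,n^{\frac{d+1}{d+2}}.$$
*The condition holds whenever $n\ge(8\nu(G))^{Cd}/|G|$.*

The upper bound in [20] assumes $n=\Omega(|G|^{2d+2})$. The proof of the corollary is in Appendix E.

## 4 Mesh Ratio Lower Bound

A mesh point may be fixed by some elements of the group. As the symmetric group shows, this can make $\gamma$ much smaller than $\phi$. It cannot make $\gamma$ much smaller than $\sqrt\nu$.

**Theorem 8.** *For every $G$, we have $\gamma(G)\ge\sqrt{\nu(G)/48}$.*

The idea is to choose a point that many elements move by a distance well inside $(0,1)$. A mesh point must be either fixed or moved by at least $1$, and the dual of the character program adds up the costs of these corrections. The point does not depend on the mesh. After scaling, the obstruction therefore also applies to all sufficiently fine meshes of an invariant convex body.

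**Theorem 9.** *For every large $k$ there is a finite orthogonal group with $\nu(G)\le Ck^2\log k$ and $\gamma(G)\ge ck^{3/2}$.*

Both theorems are proved in Appendix D.

## 5 Conclusion

Up to a fixed power, one linear program in the character table determines both the best invariant mesh and the best separated orbit of a finite orthogonal group. For abelian groups, and for primitive or solvable permutation groups, it determines the best mesh ratio up to a constant.

We have not found the optimal power, and the one given by our proof is large. It is at least $3/4$ for $\gamma$, by Theorem 9. It is at least $3/2$ for $\gamma_{\rm free}$, by the example of the symmetric group. We conjecture that $3/2$ is optimal for free meshes.

## References

[1] S. Ahrend and M. Dutour Sikirić. New best-known coverings, packing-coverings and quantizers in low dimensions. arXiv:2609.30513.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

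[3] E. Biglieri and M. Elia. Cyclic-group codes for the Gaussian channel. *IEEE Trans. Inform. Theory* 22, 1976.

[4] T. Brown, A. Cioba and I. Bogunovic. Sample-efficient Bayesian optimisation using known invariances. arXiv:2410.16972.

[5] Z. Chen, M. Katsoulakis, L. Rey-Bellet and W. Zhu. Statistical guarantees of group-invariant GANs. arXiv:2305.13517.

[6] C. Curtis and I. Reiner. *Representation Theory of Finite Groups and Associative Algebras*, §36. Interscience, 1962.

[7] D. Djoković and I. Blake. An optimization problem for unitary and orthogonal representations of finite groups. *Trans. Amer. Math. Soc.* 164, 1972.

[8] C. Gorodski, C. Lange, A. Lytchak and R. Mendes. A diameter gap for quotients of the unit sphere. arXiv:1903.12619.

[9] B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169, 2020. arXiv:1802.01904.

[10] J. Kempe, L. Pyber and A. Shalev. Permutation groups, minimal degrees and quantum computing. *Groups Geom. Dyn.* 1, 2007.

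[11] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[12] Z.-Q. Luo, N. Sidiropoulos, P. Tseng and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.* 18, 2007.

[13] A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.

[14] T. Mittelholzer and J. Lahtonen. Group codes generated by finite reflection groups. *IEEE Trans. Inform. Theory* 42, 1996.

[15] A. Russell and R. Sundaram. A note on the asymptotics and computational complexity of graph distinguishability. *Electron. J. Combin.* 5, 1998.

[16] A. Sah, M. Sawhney and Y. Zhao. The cylindrical width of transitive sets. arXiv:2101.11207.

[17] Á. Seress. The minimal base size of primitive solvable permutation groups. *J. London Math. Soc.* 53, 1996.

[18] D. Slepian. Group codes for the Gaussian channel. *Bell System Tech. J.* 47, 1968.

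[19] J. Sokolić, R. Giryes, G. Sapiro and M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.

[20] N. P. Tran and L. Tran-Thanh. Invariant Lipschitz bandits: a side observation approach. arXiv:2212.07524.

# Appendix

## A Results Quoted from Group Theory

A complex representation is *primitive* if it has no nontrivial direct sum decomposition whose summands are permuted by the group. Every irreducible representation is induced from a primitive representation of a subgroup.

- **(F1)** (Jordan, Schur; see [6].) A finite subgroup of $U(m)$ has an abelian subgroup of index at most $(\sqrt{8m}+1)^{2m^2}$.
- **(F2)** ([9, Proposition 4.2].) Let $m$ be sufficiently large and let $H\le U(m)$ be finite and primitive. If the scalars in $H$ have index at least $e^{m/\log m}$, then $H$ has a normal subgroup $\mathrm{Alt}(k)$ with $k\ge cm/\log^4m$.
- **(F3)** (Classical; see [9, Appendix A].) For large $k$, the automorphism group of $\mathrm{Alt}(k)$ is $\mathrm{Sym}(k)$. The only nontrivial irreducible representation of $\mathrm{Alt}(k)$ of degree below $k(k-3)/2$ is the sum-zero subspace of $\mathbb C^k$.
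- **(F4)** ([10, Theorem A].) A subgroup of $\mathrm{Sym}(N)$ of minimal degree at least $\log_2N$ has order at most $2^{10N}$.
- **(F5)** ([17].) For a solvable permutation group, some colouring of the points with at most five colours is preserved only by the identity.
- **(F6)** ([13].) A primitive subgroup of $\mathrm{Sym}(t)$ not containing $\mathrm{Alt}(t)$ has order at most $50t^{\sqrt t}$. For $k\ge4$, a subgroup of $\mathrm{Sym}(t)$ with no alternating composition factor of degree above $k$ has order at most $k^{t-1}$.

We also use an elementary bound on Shannon entropy $\mathbf H$. If an event $E$ has probability at most $p$, then for every $\kappa\ge1$,
$$\mathbf H(\mathbf 1_E)\le p\log\kappa+1/\kappa.\tag{4}$$
This follows from Gibbs' inequality, by comparison with a coin of bias $1/(1+\kappa)$.

## B Proof of Theorem 5

Fix feasible weights, and write $\nu=\nu_w$ and $\kappa=8\nu\ge2$. For a set $J$ of indices, let $W_J=\bigoplus_{j\in J}W_j$ and $\ell_J=\sum_{j\in J}w_j\ell_j$. The function $\sqrt{\ell_J}$ is a weighted Hilbert–Schmidt distance to the identity. It is subadditive and invariant under inversion and conjugation, so
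$$\ell_J([g,h])\le4\min\{\ell_J(g),\ell_J(h)\}.\tag{5}$$

### B.1 A large abelian subgroup

A unitary representation is *monomial* if it permutes the lines of some orthonormal basis.

**Lemma 10.** *Let $U$ be an $n$-dimensional unitary representation of a finite group $L$. There is a subgroup $L'$ of index at most $C^n$ on which $U$ embeds in a monomial representation of dimension at most $2n$.*

*Proof.* By intersecting subgroups, we may assume that $U$ is irreducible.

**First step.** Suppose that $U$ is primitive. We may replace $L$ by its image. If $n$ is bounded, take the abelian subgroup given by (F1). If the scalars have index at most $e^n$, take the scalars.

Otherwise (F2) gives a normal subgroup $\mathrm{Alt}(k)$ with $k\ge cn/\log^4n$. Its fixed space is $L$-invariant, hence zero. By (F3), the restriction of $U$ to $\mathrm{Alt}(k)$ consists of $a=O(\log^4n)$ copies of the sum-zero subspace of $\mathbb C^k$. The centralizer of $\mathrm{Alt}(k)$ acts faithfully on the multiplicity space $\mathbb C^a$. By (F1) it has an abelian subgroup $A$ of index at most $C^n$.

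By (F3), the product of $\mathrm{Alt}(k)$ and its centralizer has index at most $2$ in $L$. So we can take $L'=\mathrm{Alt}(k)\times A$, which acts monomially on $\mathbb C^k\otimes\mathbb C^a\supset U$.

**Second step.** In general, $U$ is induced from a primitive representation $U_0$ of a subgroup $H$. Let $m=\dim U_0$ and $t=[L:H]=n/m$. Let $H'\le H$ be given by the first step.

There are $[H:H']^t\le C^n$ ways to choose one coset $x_iH'$ inside each left coset of $H$, and $L$ permutes these choices. Let $L'$ be the stabilizer of one choice. An element of $L'$ that fixes $x_iH$ also fixes $x_iH'$. Thus the stabilizer in $L'$ of the block $x_iU_0$ lies in $x_iH'x_i^{-1}$. On that stabilizer, the block embeds in a monomial representation of dimension at most $2m$.

The restriction of $U$ to $L'$ is a sum of representations induced from these stabilizers. Induction preserves monomial representations, which finishes the proof. ∎

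**Lemma 11.** *Let $L\le G$ and $n=\dim W_J$. Suppose that the elements $h\in L$ with $\ell_J(h)\le1/32$ generate a solvable group. Then some subgroup of index at most $\kappa^{Cn}$ in $L$ acts on $W_J$ as an abelian group.*

*Proof.* Apply Lemma 10 to each $W_j\otimes\mathbb C$ with $j\in J$, and intersect the subgroups. This gives a subgroup $L'$ of index at most $C^n$ with a monomial representation on $\mathbb C^N$, where $N\le2n$.

Give each coordinate arising from $W_j$ the weight $w_j/d_j$. The total weight is at most $2\nu$. If $h\in L'$ fixes every basis vector outside a set of weight $b$, then $\ell_J(h)\le4b$, because passing to a subrepresentation cannot increase $\|h-I\|$.

Let $P\le\mathrm{Sym}(N)$ be the group that $L'$ induces on the coordinate lines. The kernel acts diagonally, so it suffices to prove $|P|\le\kappa^{CN}$. If $N=1$ or $N\le512\nu(\log_2N)^2$, then $N\le\kappa^C$, and the bound $|P|\le N^N$ is enough. Assume otherwise.

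At most $N/\log_2N$ coordinates have weight above $2\nu(\log_2N)/N$. Their pointwise stabilizer $P_1$ has index at most $2^N$ in $P$. Call an element of $P_1$ *small* if it moves at most $\log_2N$ points, and let $Q$ be the group generated by the small elements.

The supports of two small elements have total weight at most $4\nu(\log_2N)^2/N\le1/128$. Any lifts of the two elements to $L'$ act diagonally outside these supports. The commutator of the lifts fixes the basis vectors there, so it has $\ell_J\le1/32$. The solvable group in the hypothesis is normal in $L$ and contains all these commutators. Hence $Q$ is abelian modulo a solvable normal subgroup, and so $Q$ is solvable.

Choose a colouring for $Q$ as in (F5). Its stabilizer in $P_1$ has index at most $5^N$ and contains no small element except the identity. By (F4) this stabilizer has order at most $2^{10N}$. Thus $|P|\le C^N$. ∎

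### B.2 Isolating a reducible subgroup

For a positive semidefinite matrix $S$ of trace one and a unitary $x$, put
$$|x|_S=\|(x-I)S^{1/2}\|=\sqrt{\operatorname{tr}(S\Delta_x)}.$$
This function is subadditive and invariant under inversion. It is at most the operator norm of $x-I$.

**Lemma 12.** *Let a finite group $L$ act unitarily and irreducibly on a complex space $U$ of dimension $m\ge2$. There are a subgroup $L^+$ that is reducible on $U$, and a matrix $S\succeq0$ of trace one on $U$, such that $|x|_S\ge1/2$ for all $x\in L\setminus L^+$.*

*Proof.* We may identify $L$ with its image. Choose a nonscalar $h\in L$ that maximizes $|\operatorname{tr}h|$.

If $\operatorname{tr}h=0$, let $L^+$ be the group of scalars in $L$ and let $S=I/m$. Then $|x|_S^2=2$ for $x\notin L^+$.

Otherwise let $L^+$ be the centralizer of $h$. It preserves the eigenspaces of $h$, so it is reducible. Choose a complex number $z$ with $z\operatorname{tr}h=|\operatorname{tr}h|$. Put $\omega=zh-I$ and $S=\omega\omega^*/\|\omega\|^2$.

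Let $x\notin L^+$ and $u=xhx^{-1}h^{-1}$. If $u=\lambda I$, then $\operatorname{tr}h=\lambda\operatorname{tr}h$, which gives $u=I$, a contradiction. So $u$ is nonscalar, and
$$\|x\omega-\omega x\|^2=\|u-I\|^2\ge2m-2|\operatorname{tr}h|=\|\omega\|^2.$$
Since $\omega$ and $x-I$ are normal matrices,
$$\|x\omega-\omega x\|\le\|(x-I)\omega\|+\|\omega(x-I)\|=2|x|_S\|\omega\|.$$
Together these give $|x|_S\ge1/2$. ∎

### B.3 Counting elements that move few directions

For $g\in G$, diagonalize $\Delta_g$ on each $W_j$. List the eigenvalues as $\alpha_1,\dots,\alpha_d\in[0,4]$, and give an eigenvalue from $W_j$ the weight $\sigma_i=w_j/d_j$. Then $\sum_i\sigma_i=\nu$ and $\sum_i\sigma_i\alpha_i=\ell(g)$.

Put $\theta=1/(8\sqrt\nu)$, and call $i$ *active* if $\alpha_i>\theta^2$. The inactive indices contribute at most $1/64$ to $\ell(g)$. For a positive integer $\tau$ define
$$\rho_\tau(g)=\sum_{i\text{ active}}\min\{1,\tau\sigma_i\},\qquad B_\tau=\{g\in G:\rho_\tau(g)\le\tau/256\}.$$

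**Lemma 13.** $|B_\tau|\le\kappa^{C\tau}$.

*Proof.* Call $W_j$ *heavy* if $w_j/d_j\ge1/\tau$, and *light* otherwise. Split $\ell=\ell_{\rm heavy}+\ell_{\rm light}$ accordingly. The heavy summands have total dimension $D\le\nu\tau$.

An element $g\in B_\tau$ has at most $\tau/256$ active heavy indices, and its active light indices have total weight at most $1/256$. Therefore
$$\ell_{\rm light}(g)\le\tfrac1{32},\qquad\sum_{j\text{ heavy}}d_j\ell_j(g)\le\tfrac\tau{64}+\theta^2D\le\tau.\tag{6}$$

Let $M$ be the group generated by $B_\tau$. If $\ell_{\rm heavy}(h)\le1/8$ and $g\in B_\tau$, then (5) and (6) give $\ell([g,h])\le5/8$. Feasibility forces $[g,h]=e$. Hence
$$\text{every }h\in M\text{ with }\ell_{\rm heavy}(h)\le\tfrac18\text{ is central in }M.\tag{7}$$

Now let $g$ be uniformly distributed on $B_\tau$, a set that is invariant under conjugation. Put $p_j=\mathbb E\,\ell_j(g)$, and number the heavy summands $W_1,\dots,W_q$ so that $p_1\le\dots\le p_q$. By (6), $\sum_{j\le q}p_jd_j\le\tau$.

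**First step: a chain of subgroups.** We build a deterministic chain from $M$ downwards, in stages $j=1,\dots,q$. In stage $j$, as long as the current group $L$ is nonabelian on $W_j$, choose an $L$-irreducible subspace of $W_j\otimes\mathbb C$ of dimension at least two. Apply Lemma 12, extend $S$ by zero, and replace $L$ by $L^+$.

Each step increases the number of irreducible summands of $W_j\otimes\mathbb C$, so stage $j$ has at most $d_j$ steps. The final group $K$ is abelian on the heavy space. Let $b_j$ be the sum of $\log[L:L^+]$ over the steps of stage $j$.

**Second step: the indices.** We claim that for each $j$,
$$b_j+\dots+b_q\le C(d_j+\dots+d_q)\log\kappa.\tag{8}$$
Let $L$ be the group at the start of stage $j$. Put $J=\{j,\dots,q\}$ and $n=\dim W_J$.

Suppose that $x,h\in L$ and $\ell_J(h)\le1/32$. Since $L$ is abelian on $W_1,\dots,W_{j-1}$, we have $\ell_{\rm heavy}([x,h])=\ell_J([x,h])\le1/8$. By (7), $[x,h]$ is central. So all such $h$ lie in the second centre of $L$, which is solvable. Lemma 11 gives a subgroup $A\le L$ of index at most $\kappa^{Cn}$ that is diagonal in some orthonormal basis of $W_J\otimes\mathbb C$.

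Divide the unit circle into $13$ equal arcs. Suppose that corresponding diagonal entries of two elements of $A$ always lie in the same arc. Their quotient $x$ then has $|x|_S<1/2$ for every $S$ used from stage $j$ onwards, and so $x\in K$. Hence $[L:K]\le\kappa^{Cn}13^n$, which is (8).

The $p_j$ are nonnegative and nondecreasing. Summation by parts therefore turns (8) into
$$\sum_jp_jb_j\le C\log\kappa\sum_jp_jd_j\le C\tau\log\kappa.\tag{9}$$

**Third step: the entropy of the coset.** Consider a step $L\supset L^+$ of stage $j$, with matrix $S$. By (1), $\mathbb E|g|_S^2=p_j$. So the event $E=\{|g|_S\ge1/4\}$ has probability at most $16p_j$.

Outside $E$, the coset $gL$ determines $gL^+$. Indeed, if $gL=g'L$ and $|g|_S,|g'|_S<1/4$, then $|g^{-1}g'|_S<1/2$, so $g^{-1}g'\in L^+$. By (4),
$$\mathbf H(gL^+\mid gL)\le16p_j\log\kappa+\frac1\kappa+16p_j\log[L:L^+].$$
The coset $gM$ is constant. Summing along the chain and using (9), we obtain
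$$\mathbf H(gK)\le16\tau\log\kappa+D/\kappa+C\tau\log\kappa\le C\tau\log\kappa.$$

**Fourth step: one coset.** Diagonalize $K$ on each heavy $W_j\otimes\mathbb C$, and fix $g_0\in B_\tau$. For $g_1\in B_\tau\cap g_0K$ put $a=g_0^{-1}g_1\in K$.

Intersect the span of the inactive heavy eigenvectors of $\Delta_{g_0}$ with the corresponding span for $\Delta_{g_1}$. The intersection has codimension at most $\tau$ in the heavy space. On it, $|av-v|=|g_1v-g_0v|\le2\theta|v|$. Hence at most $\tau$ diagonal entries of $a$ are farther than $2\theta$ from $1$.

Divide the circle into $\lceil\pi/(2\theta)\rceil$ arcs of length at most $4\theta$. Record the positions of those entries and the arcs that contain them. Since
$$\sum_{s\le\tau}\binom Ds\le\kappa^\tau(1+1/\kappa)^D\le(e\kappa)^\tau,$$
there are at most $\kappa^{C\tau}$ possible records.

If $g_1$ and $g_2$ have the same record, their diagonal matrices differ by at most $4\theta$ in every entry. Then $\ell_{\rm heavy}(g_1^{-1}g_2)\le16\theta^2\nu=1/4$. By (6), $\ell_{\rm light}(g_1^{-1}g_2)\le1/8$. Feasibility gives $g_1=g_2$.

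Each coset of $K$ therefore contains at most $\kappa^{C\tau}$ elements of $B_\tau$. We conclude that
$$\log|B_\tau|=\mathbf H(gK)+\mathbf H(g\mid gK)\le C\tau\log\kappa.\qquad∎$$

### B.4 The union bound

Let $g\ne e$. Its active indices have total weight at least $63/256$, so $g\notin B_1$. Since $\rho_\tau(g)\le d$, there is a least power of two $\tau\ge2$ with $g\in B_\tau$. For this $\tau$,
$$\rho_\tau(g)\ge\rho_{\tau/2}(g)>\tau/512.$$

Put $\beta_i=\min\{1,\tau\sigma_i\}$. For suitable independent standard Gaussians $\xi_i$,
$$|gZ-Z|^2=\sum_i\sigma_i\alpha_i\xi_i^2\ge\frac{\theta^2}{\tau}\sum_{i\text{ active}}\beta_i\xi_i^2.$$
Let $u\ge1$. Apply Markov's inequality to $\exp(-\frac u2\sum_{i\text{ active}}\beta_i\xi_i^2)$, and use $1+u\beta\ge(1+u)^\beta$ for $\beta\in[0,1]$. This gives
$$\mathbb P\big(|gZ-Z|^2\le\theta^2/u\big)\le e^{\tau/2}\prod_{i\text{ active}}(1+u\beta_i)^{-1/2}\le e^{\tau/2}u^{-\tau/1024}.$$

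By Lemma 13, the probability that this happens for some $g\ne e$ is at most
$$\sum_{\tau\ge2}\big(\kappa^Ce^{1/2}u^{-1/1024}\big)^\tau.$$
This is at most $1/4$ when $u$ is a sufficiently large fixed power of $\kappa$. Also, $|Z|^2\le4\nu$ with probability at least $3/4$. So with probability at least $1/2$,
$$|gZ-Z|^2\ge\frac{\theta^2}{4\nu u}|Z|^2\ge\kappa^{-C}|Z|^2\qquad\text{for all }g\ne e.$$
This bounds $\phi(G)$, and Lemma 4 gives the bounds on the mesh ratios. ∎

## C Proof of Theorem 6

Part 1 follows from Proposition 3 and Lemma 4.

Call a colouring *robust* for a permutation group if every element sends at least a quarter of the points it moves to points of a different colour.

**Lemma 14.** *Let $K$ be transitive on $n$ points, and let $k\ge5$. Suppose either that $K$ has no section $\mathrm{Alt}(k)$, or that $K$ is primitive and does not contain $\mathrm{Alt}(n)$. For some $q$ depending only on $k$, a uniformly random colouring with $q$ colours is robust with probability at least $2\cdot4^{-n}$.*

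*Proof.* We use induction on $n$. The case $n=1$ is trivial. For $n\ge2$, choose $t\ge2$ blocks of size $m=n/t$ on which $K$ induces a primitive group $P$. If $K$ is primitive, then $m=1$. Let $K_i$ be the group induced on block $i$ by its stabilizer. It is transitive, and $|K_i|\le k^m$ by (F6).

**First step.** We show that at most $C_k^s$ elements of $P$ move exactly $s$ blocks. If $P\supseteq\mathrm{Alt}(t)$, then $t<k$ and this is clear.

Otherwise, let $\pi$ be uniform among these elements. By transitivity it moves each block with probability $s/t$. By (4), the image of a given block has entropy at most $(2s\log t+1)/t$. A chain of point stabilizers shows that $\pi$ is determined by the images of a fixed set of at most $\log_2|P|$ blocks. By (F6), $\log_2|P|=O(\sqrt t\log t)$, so $\mathbf H(\pi)\le Cs$.

**Second step.** Condition on the colouring of each block $i$ being robust for $K_i$. By induction this has probability at least $2^t4^{-n}$, and the blocks remain independent.

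For $i\ne j$, write $i\sim j$ if some element of $K$ maps block $i$ to block $j$ and preserves the colour of at least half its points. Given the colours outside block $j$, the probability of this is at most
$$4^m\cdot k^m\cdot2^mq^{-m/2}\le\beta:=8k/\sqrt q,$$
provided $\beta\le1$. The factor $4^m$ accounts for the conditioning.

Call $\pi\in P\setminus\{e\}$ *bad* if $i\sim\pi(i)$ for at least half of the $s$ blocks that it moves. Fix such a set of indices $i$, and delete one index from each cycle of $\pi$ that lies wholly in the set. At least $s/4$ relations remain, and they form disjoint paths. Revealing the blocks along these paths shows that $\pi$ is bad with probability at most $2^s\beta^{s/4}$.

By the first step, for large $q$ there is no bad element with conditional probability at least $1/2$. In that case every element of $K$ changes the colour of at least a quarter of the points in the blocks it moves. On the blocks it fixes, the conditioning applies. So the colouring is robust with probability at least $2^{t-1}4^{-n}\ge2\cdot4^{-n}$. ∎

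For part 2, choose a robust colouring $a\mapsto f(a)\in\{1,\dots,q\}$ on each orbit of $G$. Let $s_a$ be as in (2), for optimal weights, and put $y_a=4\sqrt{s_a}\,f(a)$. Since $s_a$ is constant on orbits, every $g\ne e$ satisfies
$$|gy-y|^2\ge4\sum_{a\text{ moved by }g}s_a\ge1.$$
Also $|y|\le4q\sqrt{\nu(G)}$. Lemma 4 completes the proof of part 2.

For part 3, the same argument with $k=5$ applies to primitive groups not containing $\mathrm{Alt}(d)$. The remaining primitive groups have $\mu\le3$ and preserve $\mathbb Z^d$. Proposition 3 gives $\nu(G)\asymp d/\mu$, and Theorem 8 gives the matching lower bound. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 8.** Let $w$ be optimal. Linear programming duality gives numbers $\lambda_g\ge0$, for $g\ne e$, with
$$\sum_g\lambda_g=\nu(G),\qquad\sum_g\lambda_g\ell_j(g)\le1\quad\text{for all }j.$$
By averaging, we may take $\lambda$ constant on conjugacy classes. Then (1) gives $\sum_g\lambda_g\Delta_g\preceq I$. By complementary slackness, $\ell(g)=1$ whenever $\lambda_g>0$.

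For $t\ge0$, let $\psi(t)$ be the distance from $t$ to $\{0\}\cup[1,\infty)$. Then $\psi(t)^2\ge t^2-4t^4$. A point $v$ of an invariant mesh has $|gv-v|\in\{0\}\cup[1,\infty)$ for every $g$. So for every $x$,
$$|x-v|^2\ge\sum_g\lambda_g|(g-I)(x-v)|^2\ge\sum_g\lambda_g\,\psi(|gx-x|)^2.$$

Take $x\sim N(0,\Sigma_w/24)$. If $\lambda_g>0$, then $\mathbb E|gx-x|^2=1/24$ and $\mathbb E|gx-x|^4\le3/24^2$. Hence $\mathbb E\,\psi(|gx-x|)^2\ge1/48$. Some $x$ is therefore at squared distance at least $\nu(G)/48$ from every point of every invariant mesh. ∎

**Proof of Theorem 9.** Put $N=k^3$ and $m=\lceil k\log_2N\rceil$. Fewer than $2^m$ nonzero vectors in $\mathbb F_2^N$ have Hamming weight below $k$. A uniformly random linear map $T:\mathbb F_2^N\to\mathbb F_2^m$ kills each of them with probability $2^{-m}$. So we can fix a map $T$ that kills none of them. Let
$$G=\{(\pi_1,\dots,\pi_m,b)\in\mathrm{Sym}(k)^m\times\mathbb F_2^N:\ \text{the parities of }\pi_1,\dots,\pi_m\text{ form the vector }Tb\}.$$
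This group acts on $(\mathbb R^k)^m\oplus\mathbb R^N$. Each $\pi_i$ permutes the coordinates of its copy of $\mathbb R^k$, and $b$ changes signs in $\mathbb R^N$.

A nonidentity element either moves a coordinate of the first summand or changes at least $k$ signs. So $\Sigma_w=I\oplus(I/k)$ is feasible, and
$$\nu(G)\le km+N/k\le Ck^2\log k.$$

Now let $x=(0,\frac14\mathbf 1)$, and let $v=(u_1,\dots,u_m,z)$ be a point of an invariant mesh. There are two cases.

Suppose first that some $u_i$ has no three equal coordinates. Every $3$-cycle in the $i$th factor belongs to $G$ and moves $v$, so it moves $v$ by at least $1$. Thus an interval of length $1/2$ contains at most two coordinates of $u_i$. It follows that $|v-x|^2\ge|u_i|^2\ge ck^3$.

Otherwise, each $u_i$ is fixed by a transposition. These transpositions can supply any vector of parities. So for each $a\le N$, some element of $G$ fixes all the $u_i$ and changes only the sign of $z_a$. Hence $z_a=0$ or $|z_a|\ge1/2$, and $|v-x|^2\ge N/16$.

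In both cases $|v-x|\ge ck^{3/2}$. ∎

## E Proof of Corollary 7

Put $\delta=5(n|G|)^{-1/(d+2)}$. The hypothesis gives $\delta\le1/(2\phi(G))$, which is at most $1$. So there is a vector $y$ with $|y|\le1$ and $|gy-y|\ge\delta$ for all $g\ne e$.

Take a maximal family of arms $x_1,\dots,x_m$ whose orbits are pairwise at distance at least $\delta$, choosing each representative in $D_y$. By (3), the $m|G|$ points $g(x_i+y)$ are pairwise at distance at least $\delta$. They lie in the ball of radius $2$, so comparing volumes gives $m|G|\le(5/\delta)^d$.

By maximality, invariance and the Lipschitz condition, some $x_i$ has mean reward within $\delta$ of the optimum. The algorithm MOSS [2] has expected regret at most $C\sqrt{mn}$ on $m$ arms. Running it on $x_1,\dots,x_m$ gives regret at most
$$n\delta+C\sqrt{mn}\le Cn(n|G|)^{-1/(d+2)}.$$
The last assertion of the corollary follows from Theorem 5. ∎
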